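\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\VI}{VI}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\Log}[2]{\exp_{#1}^{-1}#2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\widehat A}

\title{Higher-Order Regularized Extragradient Methods and the Oracle Complexity of Smooth Monotone Equilibrium Problems on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
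We study how many derivative evaluations a deterministic method of order $p\ge2$ needs to reach residual $\eps$ in a smooth monotone equilibrium problem. The worst case is taken over Hadamard manifolds of all dimensions with curvature at least $-\kappa^2$. Let $L$ bound the $p$th derivative of the associated vector field, let $R$ bound the initial distance to a solution, and let $Q=LR^p/\eps\ge1$. The complexity has exact order $Q^{2/(3p-1)}$ as long as $\kappa R$ does not exceed this quantity. It has exact order $\kappa R/\sqrt{\log(\kappa R)}$ when $\kappa R=Q^\alpha\ge2$ with fixed $2/(3p-1)<\alpha<1/p$. Up to logarithmic factors, it equals $Q^{1/p}$ when $\kappa R\ge Q^{1/p}$, even if the curvature is unbounded. The upper bounds are attained by a regularized extragradient method. Only evaluations are counted, and not the work spent on its auxiliary problems.
\end{abstract}

\section{Introduction}

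Equilibrium problems in the sense of Blum and Oettli \cite{BO} give a common form to minimization, saddle point and Nash problems. Let $C$ be a nonempty, closed and geodesically convex subset of a finite-dimensional Hadamard manifold $\M$, and let $F\colon C\times C\to\R$ vanish on the diagonal. The problem is to
\begin{equation}\label{EP}
\text{find } x^*\in C \text{ with } F(x^*,y)\ge0 \text{ for all } y\in C.
\end{equation}
We call $x\in C$ an \emph{$\eps$-solution} if $F(x,y)\ge-\eps\, d(x,y)$ for all $y\in C$.

Problem \eqref{EP} was studied on Hadamard manifolds by Colao et al.\ \cite{Colao}. Cruz Neto et al.\ \cite{Neto} gave an extragradient method for it, and Bento et al.\ \cite{Bento} defined a resolvent through Busemann functions. Sharma, Gautam and Reich \cite{SGR} showed that, under their standing assumptions, this resolvent coincides with the point $z=J_\lambda(x)\in C$ determined by
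\begin{equation}\label{res}
\lambda F(z,y)+\tfrac12\bigl(d^2(y,x)-d^2(z,x)\bigr)\ge0\quad\text{for all }y\in C.
\end{equation}
Their regularized extragradient methods converge for monotone $F$ with no upper bound on $\lambda$, and their estimates do not involve the curvature.

These methods first compute $y_n=J_{\lambda_n}(x_n)$ and then minimize $\lambda_nF(y_n,\cdot)+\frac12d^2(\cdot,x_n)$. By \eqref{res}, the minimizer is $y_n$ again. Moreover, if a solution lies within distance $R$ of $x_0$, then $J_\lambda(x_0)$ is already an $(R/\lambda)$-solution. The whole cost therefore lies in evaluating the resolvent, which \cite{SGR} measures experimentally by counting inner iterations. This leads to the questions treated here. What does a large regularization step really cost, and how much of that cost is due to curvature?

For first-order Riemannian methods, Hu et al.\ \cite{Hu} obtained residual $O(n^{-1/2})$ under curvature bounds, and Cai et al.\ \cite{Cai} obtained curvature-independent rates under strong monotonicity. Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB1,CB2} proved that negative curvature makes geodesically convex minimization harder. In the comparison made in \cite{CB2}, curvature is a factor in the upper bounds but only a summand in the lower bounds. Han \cite{Han} recently studied its influence on higher-order minimization. We know of no optimal higher-order bounds for monotone problems on manifolds.

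In Euclidean space, methods of order $p$ reach gap $\eps$ in about $\eps^{-2/(p+1)}$ evaluations \cite{MS,BL,LJ}. For $p=2$ and saddle point problems, Chen et al.\ \cite{Chen} lowered the exponent to $4/7$. To our recollection, the exponents $1/p$ and $2/(3p-1)$ occur in later Euclidean preprints by Chen and coauthors, for which we lack precise references. We use no result from them, and we claim no priority for the flat case.

Put
\begin{equation}\label{QXK}
Q=LR^p/\eps\ge1,\qquad X=Q^{2/(3p-1)},\qquad K=\kappa R,
\end{equation}
where the sectional curvature is at least $-\kappa^2$, and $p\ge2$, $L$ and $R$ are as in Assumption~\ref{ass}. Under that assumption, which requires more smoothness than \cite{SGR}, we prove the following.
\begin{itemize}
\item[(i)] A regularized extragradient method finds an $\eps$-solution with
\[
O\Bigl(X+K/\sqrt{\log(2+K/X)}\Bigr)
\]
evaluations. Thus curvature enters additively. With other parameters, the method needs $O(Q^{1/p}\log\log(16Q))$ evaluations on every Hadamard manifold (Theorem~\ref{upper}).
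\item[(ii)] In the worst case over manifolds of all dimensions, the first bound is optimal up to a constant among deterministic methods, both when $K\le X$ and when $K=Q^\alpha\ge2$ with fixed $2/(3p-1)<\alpha<1/p$. The second bound is optimal up to logarithmic factors when $K\ge Q^{1/p}$ (Theorem~\ref{main}).
\item[(iii)] The resolvent $J_\lambda(x_0)$ can be approximated with $O((1+\lambda LR^{p-1})^{2/(3p-1)}+K)$ evaluations, plus a doubly logarithmic term in the accuracy. The same holds for the solution of a problem that is also $\beta$-strongly pseudomonotone, with $1/\beta$ in place of $\lambda$ (Theorem~\ref{strong}).
\end{itemize}
For second-order methods, the optimal exponent of $1/\eps$ is therefore $2/5$ under any fixed curvature bound, and $1/2$ without one.

The method uses the explicit extragradient step only to predict where an implicit step will land. By monotonicity, the squared prediction errors, measured in tangent spaces, are bounded by a telescoping sum that does not involve the curvature. Curvature enters only when such an error is carried to the manifold along a short geodesic.

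\section{Preliminaries}

We refer to \cite{BH,Sakai} for the geometry of Hadamard manifolds. We write $B(w,\rho)$ for the closed ball and $P_C$ for the metric projection onto $C$, which is nonexpansive. For $x,y,z\in\M$,
\begin{equation}\label{cos}
d^2(x,y)+d^2(y,z)-d^2(x,z)\le2\ip{\Log yx}{\Log yz}.
\end{equation}
If the curvature is at least $-\kappa^2$, Rauch's comparison theorem gives
\begin{equation}\label{rauch}
d(\exp_xu,\exp_xv)\le e^{\kappa t}\|u-v\|\quad\text{whenever }\|u\|,\|v\|\le t.
\end{equation}
An integer $p\ge2$ is fixed throughout. The letter $c$ denotes positive constants that depend only on $p$ and may change from line to line. Tensors carry the operator norm.

\begin{definition}
A possibly set-valued vector field $V$ on $C$ is \emph{$\mu$-strongly monotone} if
\[
\ip a{\Log xy}+\ip b{\Log yx}\le-\mu\, d^2(x,y)\quad\text{for all }x,y\in C,\ a\in V(x),\ b\in V(y).
\]
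It is \emph{monotone} if this holds with $\mu=0$. For single-valued $V$ and $S\subset C$, a point $y\in S$ \emph{solves} $\VI(V,S)$ if $\ip{V(y)}{\Log yu}\ge0$ for all $u\in S$.
\end{definition}

By \eqref{cos}, the field $y\mapsto-\Log yx$ is $1$-strongly monotone. The normal cone
\[
N_C(y)=\{v\in T_y\M:\ip v{\Log yu}\le0\text{ for all }u\in C\}
\]
is monotone, and $y$ solves $\VI(V,C)$ exactly when $-V(y)\in N_C(y)$.

\begin{lemma}[\cite{Nemeth}]\label{exist}
If $S$ is nonempty, compact and geodesically convex and $V$ is continuous on $S$, then $\VI(V,S)$ has a solution.
\end{lemma}

\begin{remark}\label{interior}
Let $w\in C$. If $y$ solves $\VI(V,C\cap B(w,\rho))$ and $d(y,w)<\rho$, then $y$ solves $\VI(V,C)$, because every geodesic from $y$ starts inside the ball. If $V$ is $1$-strongly monotone, every solution on the ball satisfies $d(y,w)\le\|V(w)\|$. Taking $\rho$ large, we see that $\VI(V,C)$ is solvable for every continuous, $1$-strongly monotone $V$.
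\end{remark}

\begin{assumption}\label{ass}
Let $L,R>0$ and $x_0\in C$.
\begin{enumerate}
\item[(B1)] $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.
\item[(B2)] Each $F(x,\cdot)$ is geodesically convex, and there is a vector field $A$ such that
\[
\lim_{t\downarrow0}t^{-1}F\bigl(x,\exp_x(t\Log xy)\bigr)=\ip{A(x)}{\Log xy}\quad\text{for all }x,y\in C.
\]
\item[(B3)] $A$ is of class $C^p$ near $C$, and $\|\nabla^pA\|\le L$ on $C$.
\item[(B4)] Problem \eqref{EP} has a solution $x^*$ with $d(x_0,x^*)\le R$.
\end{enumerate}
\end{assumption}

No bound on $A$ or on its lower derivatives is assumed. Put $\hA=A+N_C$. By (B2),
\begin{equation}\label{cert}
F(x,y)\ge\ip a{\Log xy}\quad\text{for all }x,y\in C\text{ and }a\in\hA(x).
\end{equation}
Hence $\hA$ is monotone, and any $a\in\hA(x)$ with $\|a\|\le\eps$ certifies that $x$ is an $\eps$-solution. Taking directional derivatives and using convexity, we also find that $x^*$ solves \eqref{EP} if and only if $0\in\hA(x^*)$, and that $z$ satisfies \eqref{res} if and only if $\Log zx\in\lambda\hA(z)$.

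\begin{definition}
An \emph{oracle call} at $w\in C$ returns $A(w),\nabla A(w),\dots,\nabla^{p-1}A(w)$. These data determine the \emph{model}
\[
A_w(y)=\Gamma_w^y\sum_{i=0}^{p-1}\frac1{i!}\nabla^iA(w)[\xi,\dots,\xi],\qquad \xi=\Log wy,
\]
where $\Gamma_w^y$ is parallel transport along the geodesic from $w$ to $y$.
\end{definition}

The model is continuous, and Taylor's formula along this geodesic gives
\begin{equation}\label{model}
\|A(y)-A_w(y)\|\le L\,d^p(w,y)\quad\text{for all }w,y\in C.
\end{equation}
As usual in oracle complexity, $\M$ and $C$ are known, and computations that require no oracle call are not charged.

\section{Higher-order regularized extragradient methods for solving equilibrium problems}\label{secalg}

The method has three layers. Algorithm~\ref{corr} corrects a predicted point by solving model problems on small balls, in the spirit of trust regions and ball oracles \cite{Ball}. Algorithm~\ref{inner} uses it to approximate one resolvent. Algorithm~\ref{outer} is an inexact form of the iteration of \cite{SGR}, with a particular choice of the parameters $\lambda_n$.

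\begin{Algorithm}[Corrector]\label{corr}\mbox{}\\
\textbf{Initialization:} Take a known continuous, $1$-strongly monotone field $E$, a point $w\in C$, and numbers $\tau,\rho,\eta>0$ with $4\tau L\rho^{p-1}\le1$.\\
\textbf{Iterative Steps:} Call the oracle at $w$, and let $y$ solve $\VI(\tau A_w+E,\,C\cap B(w,\rho))$.
\begin{itemize}
\item If $d(y,w)=\rho$, replace $w$ by $y$ and repeat.
\item If $d(y,w)<\rho$ and $\tau L\rho^p>\eta$, replace $(w,\rho)$ by $(y,2\tau L\rho^p)$ and repeat.
\item Otherwise, call the oracle at $y$, and return $y$ and $a=A(y)-A_w(y)-E(y)/\tau$.
\end{itemize}
\end{Algorithm}

\begin{Algorithm}[One regularization step]\label{inner}\mbox{}\\
\textbf{Initialization:} Take $x\in C$, a nonzero $a\in\hA(x)$, numbers $D,s,\rho>0$ and $\sigma\in(0,1)$. Put
\[
r=\|a\|,\qquad\lambda=D/r,\qquad\eta=\sqrt{s^3/(2D)},\qquad z_0=x,\qquad b_0=a.
\]
\textbf{Iterative Steps:} If $\|b_k\|\le\sigma r$, return $x^+=z_k$ and $a^+=b_k+\lambda^{-1}\Log{z_k}x$. Otherwise set
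\[
\tau_k=s/\|b_k\|,\qquad w_k=P_C\bigl(\exp_{z_k}(-\tau_kb_k)\bigr),\qquad E_k(y)=-\Log y{z_k}-\frac{\tau_k}\lambda\Log yx .
\]
Let $(z_{k+1},a')$ be the output of Algorithm~\ref{corr} for $E_k,w_k,\tau_k,\rho,\eta$, and put $b_{k+1}=a'-\lambda^{-1}\Log{z_{k+1}}x$.
\end{Algorithm}

\begin{Algorithm}[Main method]\label{outer}\mbox{}\\
\textbf{Initialization:} With the notation \eqref{QXK} and a constant $c_0$, choose one of the variants
\[
\begin{array}{lll}
\text{(I)}& h=\lceil\log_2(2+K/X)\rceil,& W=c_0\bigl((2^hQ)^{2/(3p-1)}+K/\sqrt h\bigr),\\[2pt]
\text{(II)}& h=1,& W=c_0Q^{1/p}.
\end{array}
\]
Let $(x_1,a_1)$ be the output of Algorithm~\ref{corr} for $E(y)=-\Log y{x_0}$, $w=x_0$, $\tau=1/(4LR^{p-1})$, $\rho=R$ and $\eta=R/4$.\\
\textbf{Iterative Steps:} Put $r_n=\|a_n\|$. If $r_n\le\eps$, return $x_n$. Otherwise set
\[
j_n=h+\lceil\log_2(r_n/\eps)\rceil,\qquad\delta_n=\sqrt h/j_n.
\]
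Let $(x_{n+1},a_{n+1})$ be the output of Algorithm~\ref{inner} for $(x_n,a_n)$ and
\[
D=\delta_nR,\qquad\sigma=\frac{\delta_n^2}{200},\qquad s=\frac R{\delta_nW},\qquad
\rho=\begin{cases}2^{j_n/(2p)}RW^{-3/2}&\text{in (I)},\\ s&\text{in (II)}.\end{cases}
\]
\end{Algorithm}

\begin{remark}\label{general}
The model problems are solvable by Lemma~\ref{exist}, and any solution may be used. The analysis in this section needs only that $A$ is continuous and monotone, that the models are continuous and satisfy \eqref{model}, and that $\hA$ has a zero within distance $R$ of $x_0$. It therefore also applies to monotone variational inequalities that do not come from a bifunction.
\end{remark}

We begin with the corrector. Its cost is quadratic in the distance that it travels.

\begin{lemma}\label{lemcorr}
Assume \textup{(B1)--(B3)}. Let $w,\rho$ be the initial values in Algorithm~\ref{corr}, and let $\bar z$ solve $\VI(\tau A+E,C)$. The algorithm returns $y\in C$ and $a\in\hA(y)$ with
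\[
\|\tau a+E(y)\|\le\eta\quad\text{and}\quad d(y,\bar z)\le\rho/4 .
\]
It makes at most $2d^2(w,y)/\rho^2+m+4$ oracle calls, where $m=\lceil\log_2\log_2(2+\rho/\eta)\rceil$. If $\tau L\rho^p\le\eta$, then $m$ may be replaced by $0$.
\end{lemma}

\begin{proof}
Consider one step, with center $w'$, radius $\rho'$ and solution $y'$. Suppose first that the geodesic from $y'$ to $\bar z$ stays in $B(w',\rho')$ for a short time. This is so if $d(y',w')<\rho'$ or if $\bar z\in B(w',\rho')$. Then $\ip{\tau A_{w'}(y')+E(y')}{\Log{y'}{\bar z}}\ge0$. Since $V=\tau A+E$ is $1$-strongly monotone,
\[
d^2(y',\bar z)\le-\ip{V(y')}{\Log{y'}{\bar z}}-\ip{V(\bar z)}{\Log{\bar z}{y'}}\le\tau\|A(y')-A_{w'}(y')\|\,d(y',\bar z).
\]
By \eqref{model}, it follows that
\begin{equation}\label{close}
d(y',\bar z)\le\tau L(\rho')^p .
\end{equation}
In the remaining case, $d(y',w')=\rho'$ and $\ip{\Log{y'}{w'}}{\Log{y'}{\bar z}}\le0$. Then \eqref{cos} gives
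\begin{equation}\label{advance}
d^2(y',\bar z)\le d^2(w',\bar z)-(\rho')^2 .
\end{equation}

At the initial radius, at most $d^2(w,\bar z)/\rho^2$ steps of type \eqref{advance} precede the first step of type \eqref{close}, which ends within $\rho/4$ of $\bar z$. If that step ends on the boundary of its ball, the next one also satisfies \eqref{close} and has length at most $\rho/2$. Hence a step ends in the interior of its ball after at most $d^2(w,\bar z)/\rho^2+2$ steps.

Put $\rho_0=\rho$, $q_i=2\tau L\rho_i^{p-1}$ and $\rho_{i+1}=q_i\rho_i$. Then $q_0\le1/2$ and $q_{i+1}=q_i^p$, so
\[
\tau L\rho_i^p=\rho_{i+1}/2\le\min\{\rho_i/4,\ 2^{-2^i}\rho\}.
\]
An interior step of radius $\rho_i$ ends within $\rho_{i+1}/2$ of $\bar z$. The next step therefore satisfies \eqref{close}, has length at most $3\rho_{i+1}/4$, and is interior again. So the algorithm stops after at most $m$ further steps, and after none if $\tau L\rho^p\le\eta$. Its output satisfies $d(y,\bar z)\le\rho/4$, whence $d^2(w,\bar z)\le2d^2(w,y)+\rho^2/8$. Adding the final call gives the stated count.

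Let $w'$ be the last center. By Remark~\ref{interior}, $-A_{w'}(y)-E(y)/\tau\in N_C(y)$, so $a\in\hA(y)$. Finally, $\tau a+E(y)=\tau(A(y)-A_{w'}(y))$ has norm at most $\eta$.
\end{proof}

The next lemma is the key estimate. Its first inequality is related to the decrease of the residual in the Euclidean extragradient method \cite{GLG}. Here we keep the term by which the residual decreases, since it is exactly the squared prediction error.

\begin{lemma}\label{key}
Assume \textup{(B1)--(B3)}, and let the parameters of Algorithm~\ref{inner} satisfy
\begin{equation}\label{cond}
4s\le\sigma D\quad\text{and}\quad4sL\rho^{p-1}\le\sigma r .
\end{equation}
Then the algorithm returns $x^+\in C$ and $a^+\in\hA(x^+)$ with
\begin{equation}\label{out}
\|\lambda a^+-\Log{x^+}x\|\le\sigma D\quad\text{and}\quad\|a^+\|\le(1+2\sigma)r .
\end{equation}
With $m$ as in Lemma~\ref{lemcorr}, the number of oracle calls is at most
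\begin{equation}\label{costII}
4(m+4)\frac Ds+\frac{128Ds}{\rho^2}.
\end{equation}
If the curvature is at least $-\kappa^2$ and $sL\rho^p\le\sigma r\eta$, this number is also at most
\begin{equation}\label{costI}
\frac{16D}s+\frac{4e^{6\kappa s}s^2}{\sigma^2\rho^2}.
\end{equation}
\end{lemma}

\begin{proof}
The field $G(y)=\hA(y)-\lambda^{-1}\Log yx$ is $\lambda^{-1}$-strongly monotone. Suppose that $b_k\in G(z_k)$ and $\sigma r<\|b_k\|\le r$, as is the case for $k=0$. Then $\tau_k\le s/(\sigma r)$, so Lemma~\ref{lemcorr} applies. Put
\[
v=\Log{z_k}{z_{k+1}},\qquad u=\Log{z_{k+1}}{z_k},\qquad t_k=\|v+\tau_kb_k\|,\qquad\gamma=\tau_k/\lambda .
\]
We have $b_{k+1}\in G(z_{k+1})$, $\|u-\tau_kb_{k+1}\|\le\eta$ and $s/D\le\gamma\le1/4$. As $\|u\|=\|v\|$,
\begin{align*}
t_k^2-\|u-\tau_kb_{k+1}\|^2&=s^2-\tau_k^2\|b_{k+1}\|^2+2\tau_k\bigl(\ip{b_k}v+\ip{b_{k+1}}u\bigr)\\
&\le s^2-\tau_k^2\|b_{k+1}\|^2-2\gamma\|v\|^2 .
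\end{align*}
From $s\le\|v\|+t_k$ we get $2\gamma\|v\|^2\ge\gamma s^2-t_k^2/2$. Also $\eta^2\le\gamma s^2/2$. Dividing by $s^2=\tau_k^2\|b_k\|^2$, we obtain
\begin{equation}\label{drop}
\frac{\|b_{k+1}\|^2}{\|b_k\|^2}\le1-\frac\gamma2-\frac{t_k^2}{2s^2}.
\end{equation}
In particular, $\|b_{k+1}\|\le(1-\gamma/4)\|b_k\|=\|b_k\|-s/(4\lambda)$. By induction, the algorithm stops after at most $4D/s$ iterations. Inequality \eqref{drop} also gives $t_k\le2s$, hence $\|v\|\le3s$, and
\[
\sum_kt_k^2\le\frac{2s^2}{\sigma^2r^2}\sum_k\bigl(\|b_k\|^2-\|b_{k+1}\|^2\bigr)\le\frac{2s^2}{\sigma^2}.
\]

Since $P_C$ is nonexpansive, $d(w_k,z_{k+1})\le d(\exp_{z_k}(-\tau_kb_k),\exp_{z_k}v)$. This is at most $4s$ by the triangle inequality. Under the curvature bound, it is at most $e^{3\kappa s}t_k$ by \eqref{rauch}. Summing the counts of Lemma~\ref{lemcorr} with these two estimates gives \eqref{costII} and \eqref{costI}, respectively.

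The first inequality in \eqref{out} is the stopping rule. Strong monotonicity of $G$ at $x$ and $x^+$ gives $d(x,x^+)\le\lambda(1+\sigma)r$, and the second inequality follows.
\end{proof}

\begin{lemma}\label{fejer}
Assume \textup{(B1)--(B4)}. If $x\in C$, $\lambda>0$, $a^+\in\hA(x^+)$ and $\|\lambda a^+-\Log{x^+}x\|\le\omega$, then
\[
d^2(x^+,x^*)\le d^2(x,x^*)-d^2(x,x^+)+2\omega\, d(x^+,x^*).
\]
In particular, $d(x^+,x^*)\le d(x,x^*)+2\omega$ and $d(x,x^+)\le d(x,x^*)+\omega$.
\end{lemma}

\begin{proof}
Monotonicity gives $\ip{a^+}{\Log{x^+}{x^*}}\le0$, so $\ip{\Log{x^+}x}{\Log{x^+}{x^*}}\le\omega\, d(x^+,x^*)$. Now apply \eqref{cos}. The last two claims follow by completing the square.
\end{proof}

\begin{theorem}\label{upper}
There is $c_0=c_0(p)$ such that, under \textup{(B1)--(B4)} and for $Q\ge1$, Algorithm~\ref{outer} has the following properties.
\begin{enumerate}
\item[\textup{(i)}] If the curvature is at least $-\kappa^2>-\infty$, variant \textup{(I)} stops after at most
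\[
c\Bigl(X+K/\sqrt{\log(2+K/X)}\Bigr)
\]
oracle calls.
\item[\textup{(ii)}] On every Hadamard manifold, variant \textup{(II)} stops after at most $c\,Q^{1/p}\log\log(16Q)$ calls.
\end{enumerate}
In both cases the last pair satisfies $a_n\in\hA(x_n)$ and $\|a_n\|\le\eps$, so $x_n$ is an $\eps$-solution.
\end{theorem}

\begin{proof}
\emph{Step 1: the initialization.} Lemmas~\ref{lemcorr} and~\ref{fejer}, with $\omega=R/4$, give
\[
d(x_1,x^*)\le\tfrac32R,\qquad d(x_0,x_1)\le\tfrac54R,\qquad r_1\le4LR^{p-1}\bigl(\tfrac54R+\tfrac14R\bigr)=6LR^p .
\]
At most $8$ calls are used.

\emph{Step 2: the cost of one iteration.} Suppose that $\eps<r_n\le14LR^p$, and omit the index $n$. We have $2\le1/\delta\le j\le\log_2(28\cdot2^hQ)$ and $D/s=\delta^2W$. In both variants, $W\ge\frac12c_0(2^hQ)^{2/(3p-1)}$. Thus $W\ge800j^4\ge800\delta^{-4}$ if $c_0$ is large, and this is the first condition in \eqref{cond}. Since $r>2^{j-h-1}\eps$, we also have
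\begin{equation}\label{tauL}
\frac{sL}{\sigma r}\le400\,j^32^{-j}\,\frac{2^hQ}{WR^{p-1}} .
\end{equation}

In variant (I), the sequence $j^32^{-j/2}$ is bounded, so for large $c_0$ inequality \eqref{tauL} yields
\[
\frac{sL\rho^p}{\sigma r}\le400\,j^32^{-j/2}\,\frac{2^hQ}{W^{(3p-1)/2}}\,RW^{-3/2}\le\tfrac14RW^{-3/2}.
\]
Both $\rho$ and $\eta=RW^{-3/2}/(\sqrt2\,\delta^2)$ are at least $RW^{-3/2}$. Hence \eqref{cond} holds and \eqref{costI} applies. Moreover, $\kappa s=Kj/(\sqrt h\,W)\le j/c_0$, so $e^{6\kappa s}\le2^{j/(2p)}$ for large $c_0$. The number of calls is therefore at most
\[
16\delta^2W+160000\,\delta^{-6}\,2^{-j/(2p)}W\le\bigl(16+160000\,j^82^{-j/(2p)}\bigr)\delta^2W\le c\,\delta^2W .
\]

In variant (II), we have $\rho=s\le jR/W$. Then \eqref{tauL} gives
\[
\frac{sL\rho^{p-1}}{\sigma r}\le800\,j^{p+2}2^{-j}c_0^{-p}\le\frac14
\]
for large $c_0$, so \eqref{cond} holds again. Since $\rho/\eta=\delta\sqrt{2W}\le\sqrt W$, the bound \eqref{costII} is at most $c\,\delta^2W\log\log(16Q)$.

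\emph{Step 3: summation.} Define
\[
\Psi_n=\frac{d^2(x_n,x^*)}{R^2}+\frac{S_n}{16},\qquad S_n=\sum_{h<i\le j_n}\frac h{i^2}\le1,
\]
with $S_n=0$ if $r_n\le\eps$. We claim that every iterate satisfies
\begin{equation}\label{inv}
\Psi_n+0.03\sum_{i<n}\delta_i^2\le2.4\quad\text{and}\quad r_n\le14LR^p .
\end{equation}
For $n=1$ this follows from Step~1. Assume it up to index $n$, and let $r_n>\eps$. By Step~2, \eqref{out} holds. Lemma~\ref{fejer}, with $\omega=\sigma D\le\delta_n^2R/200$, gives $d(x_{n+1},x^*)\le2R$ and then
\[
d^2(x_{n+1},x^*)\le d^2(x_n,x^*)-d^2(x_n,x_{n+1})+0.02\,\delta_n^2R^2 .
\]
If $r_{n+1}\le r_n/2$, then $S_{n+1}\le S_n-\delta_n^2$. Otherwise, \eqref{out} gives $d(x_n,x_{n+1})\ge(\frac12-\sigma)D\ge0.49\,\delta_nR$. It also gives $r_{n+1}\le2r_n$, so that $S_{n+1}\le S_n+\delta_n^2$. In both cases $\Psi_{n+1}\le\Psi_n-0.03\,\delta_n^2$. This proves the first part of \eqref{inv} for $n+1$, and shows that $\sum_{i\le n}\delta_i^2\le80$. By \eqref{out},
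\[
r_{n+1}\le r_1\prod_{i\le n}\bigl(1+\delta_i^2/100\bigr)\le6e^{0.8}LR^p\le14LR^p ,
\]
which completes the induction.

The $j_n$ are bounded, so the $\delta_n$ are bounded away from zero. As $\sum_n\delta_n^2\le80$, the algorithm stops. By Step~2, it makes at most $cW$ calls in variant (I), and at most $cW\log\log(16Q)$ calls in variant (II). Finally, in variant (I) we have, with $t=K/X$,
\[
2^{2h/(3p-1)}\le(4+2t)^{2/5}\le c\bigl(1+t/\sqrt{\log(2+t)}\bigr).
\]
Hence $W\le c\bigl(X+K/\sqrt{\log(2+K/X)}\bigr)$.
\end{proof}

\begin{remark}
The bound $c(X+K)$ can be reached without knowing $L$ or $\kappa$. For $T=1,2,4,\dots$, run variant (I) with the trial values $L=\eps T^{(3p-1)/2}/R^p$ and $\kappa=T/R$, and abort the run once it exceeds the corresponding bound $cT$. The inclusion $a_n\in\hA(x_n)$ does not depend on the trial values being correct, so any returned point is an $\eps$-solution. A point is returned at the latest when $T\ge\max\{X,K\}$.
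\end{remark}

\section{Error bounds, strongly pseudomonotone problems and the cost of the resolvent}

Recall that $F$ is \emph{$\beta$-strongly pseudomonotone}, where $\beta>0$, if $F(x,y)\ge0$ implies $F(y,x)\le-\beta d^2(x,y)$. An error bound then turns small residuals into small distances.

\begin{theorem}\label{strong}
Assume \textup{(B1)--(B3)}, and let the curvature be at least $-\kappa^2$, where $0\le\kappa\le\infty$. Suppose that either
\begin{enumerate}
\item[\textup{(a)}] $F$ is $\beta$-strongly pseudomonotone and $\bar x$ solves \eqref{EP}, or
\item[\textup{(b)}] $\bar x=J_\lambda(x_0)$ and $\beta=1/\lambda$.
\end{enumerate}
Let $d(x_0,\bar x)\le R$ and $Q_\beta=1+2LR^{p-1}/\beta$. For $0<\zeta\le1/2$, a point within distance $\zeta R$ of $\bar x$ can be computed with at most
\[
c\Bigl(Q_\beta^{2/(3p-1)}+\min\bigl\{\kappa R,\ Q_\beta^{1/p}\log\log(16Q_\beta)\bigr\}+\log\log(8/\zeta)\Bigr)
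\]
oracle calls.
\end{theorem}

\begin{proof}
In case (b), add the known field $y\mapsto-\beta\Log y{x_0}$ to $A$ and to every model. This preserves \eqref{model} and makes $\bar x$ a zero of $\hA$, so Theorem~\ref{upper} applies by Remark~\ref{general}. In both cases,
\[
d(x,\bar x)\le\|a\|/\beta\quad\text{for all }a\in\hA(x).
\]
In case (b) this follows from strong monotonicity. In case (a) it follows from \eqref{cert}, which gives $-\|a\|d(x,\bar x)\le F(x,\bar x)\le-\beta d^2(x,\bar x)$.

We now restart Algorithm~\ref{outer} repeatedly. Suppose that the current point is within distance $R_i$ of $\bar x$, where $R_0=R$, and put $q_i=LR_i^{p-1}/\beta$. While $q_i\ge1/2$, use $\eps=\beta R_i/2$ and set $R_{i+1}=R_i/2$. The parameters $Q=2q_i$ and $K=\kappa R_i$ decrease geometrically. These runs therefore cost at most $c(Q_\beta^{2/(3p-1)}+\kappa R)$ in total with variant (I), and at most $cQ_\beta^{1/p}\log\log(16Q_\beta)$ with variant (II). We use the variant with the smaller bound.

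Once $q_i<1/2$, use variant (II) with $\eps=LR_i^p$. Each such run costs at most $c$ calls and allows us to take $R_{i+1}=q_iR_i$, so that $q_{i+1}=q_i^p$. After at most $c\log\log(8/\zeta)$ of these runs, $R_i\le\zeta R$.
\end{proof}

\section{Worst-case examples and optimality}

Fix $L,R,\eps>0$ with $Q\ge1$, and $\kappa\in[0,\infty]$. Let $N$ be the least integer with the following property. For every finite-dimensional Hadamard manifold with curvature at least $-\kappa^2$, and for all $C$ and $x_0$, some deterministic algorithm returns an $\eps$-solution of each problem satisfying (B1)--(B4) after at most $N$ oracle calls.

\begin{theorem}\label{main}
Use the notation \eqref{QXK}. For every $\kappa$ we have $N\ge X/c$. Moreover:
\begin{enumerate}
\item[\textup{(i)}] If $K\le X$, then $X/c\le N\le cX$.
\item[\textup{(ii)}] If $K\ge2$ and $X^{1+\gamma}\le K\le Q^{(1-\gamma)/p}$ for some $\gamma\in(0,1)$, then
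\[
\frac1{c_\gamma}\,\frac K{\sqrt{\log K}}\le N\le c_\gamma\frac K{\sqrt{\log K}},
\]
where $c_\gamma$ depends only on $p$ and $\gamma$.
\item[\textup{(iii)}] If $Q^{1/p}\le K\le\infty$, then $Q^{1/p}/(c\log(2Q))\le N\le c\,Q^{1/p}\log\log(16Q)$.
\end{enumerate}
\end{theorem}

The proof rests on two examples. The first is flat. It combines the shift operator known from fixed point lower bounds \cite{PR} with the method of hiding coordinates from a local oracle \cite{NY,CDHS}.

\begin{example}\label{flat}
Fix a smooth $\psi\colon\R\to\R$ that vanishes near $0$, with $0\le\psi'\le1$ everywhere and $\psi'=1$ outside $[-1,1]$. Then $|\psi(t)|\le|t|$ and $|\psi(t)-t|\le1$. Let $\M=C=\R^{2k}$ and $x_0=0$. For orthonormal vectors $u_1,\dots,u_k$, put
\[
A(x)=x-2k\,u_1-\sum_{i=1}^{k-1}\psi(\ip x{u_i})\,u_{i+1},\qquad F(x,y)=\ip{A(x)}{y-x}.
\]
The sum is a nonexpansive function of $x$, so (B1) and (B2) hold. Also $\|\nabla^pA\|\le\sup|\psi^{(p)}|$. The point $x^*=\sum_it_iu_i$, where $t_1=2k$ and $t_{i+1}=\psi(t_i)$, is a zero of $A$, and $\|x^*\|\le2k^{3/2}$. If $\ip x{u_k}=0$, then
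\[
\sum_{i=1}^k\ip{A(x)}{u_i}=-2k+\sum_{i=1}^{k-1}\bigl(\ip x{u_i}-\psi(\ip x{u_i})\bigr)<-k,
\]
and hence $\|A(x)\|>\sqrt k$.

Let an algorithm query $w_1,\dots,w_{k-1}$ and return $w_k$. Once $w_i$ is chosen, take $u_i$ orthogonal to $w_1,\dots,w_i$ and $u_1,\dots,u_{i-1}$. Near $w_i$, all terms of the sum with index at least $i$ vanish. The answer at $w_i$ therefore depends only on $u_1,\dots,u_i$, and the construction is consistent. The output satisfies $\|A(w_k)\|>\sqrt k$.

The rescaled field $x\mapsto\eps k^{-1/2}A(2k^{3/2}x/R)$ satisfies (B4), and it satisfies (B3) if $c\,k^{(3p-1)/2}\le Q$. Thus $N\ge k$ for every such $k$.
\end{example}

The second example lives on a product of hyperbolic planes. We first treat one plane $\Hy^2$ of curvature $-1$, by adapting the bump function argument of Criscitiello and Boumal \cite{CB1} to higher derivatives; compare also \cite{Han}. The \emph{$p$-jet} of a function at a point consists of its value and its derivatives up to order $p$.

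\begin{lemma}\label{plane}
There are constants $c_1,\ell_0$, depending only on $p$, with the following property. Let $B\subset\Hy^2$ be a closed disc of radius $\ell\ge\ell_0$. For some integer $T\ge\ell/(c_1\log\ell)$, any $T$ adaptively chosen queries $w_1,\dots,w_T\in B$ can be answered with $p$-jets that all belong to one smooth, geodesically convex function $g$ on $\Hy^2$ such that
\begin{enumerate}
\item[\textup{(a)}] $g(w_n)\ge1/2$ for all $n$, while $g(z)\le-1/2$ for some $z\in B$;
\item[\textup{(b)}] $|g|\le32$ and $\|\nabla^ig\|\le c_1/\ell$ on $B$ for $1\le i\le p+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $\ell$ is large. Let $Z_0$ consist of $\lfloor e^{\ell/2}\rfloor$ equally spaced points of $\partial B$. Two points of $\partial B$ at central angle $\vartheta$ have distance $d$ given by $\sinh(d/2)=\sinh\ell\,\sin(\vartheta/2)$. For distinct points of $Z_0$ we have $\sin(\vartheta/2)\ge2e^{-\ell/2}$, so they are at least $\ell$ apart.

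The function $q=\cosh d(\cdot,z)$ satisfies $\|\nabla q\|\le q$ and $\nabla^2q=q\ip\cdot\cdot$. Hence $\|\nabla^iq\|\le q$ for all $i$. The function $\frac12\operatorname{arcosh}^2t$ is smooth on $[1,\infty)$, and its $i$th derivative is $O((1+\log t)t^{-i})$ for $i\ge1$. By the chain rule,
\begin{equation}\label{dist}
\|\nabla^i(\tfrac12d^2(\cdot,z))\|\le c\ell\quad\text{on }B,\qquad z\in B,\ 1\le i\le p+1 .
\end{equation}

Let $\nu=(p+1)(p+2)/2$ and $T=\lfloor\ell/(20\nu\log\ell)\rfloor$. After $n\le T$ queries, we maintain a set $Z_n\subset Z_0$ with $|Z_n|\ge\ell^{-5\nu n}|Z_0|$ and smooth functions $f_z=\frac12d^2(\cdot,z)+e_z$, $z\in Z_n$, such that:
\begin{itemize}
\item $\|\nabla^ie_z\|\le n/(2\ell)$ on $\Hy^2$ for $0\le i\le p+1$;
\item at each of $w_1,\dots,w_n$, all the $f_z$ have the same $p$-jet;
\item each $z\in Z_n$ is at distance at least $\ell/2$ from $w_1,\dots,w_n$.
\end{itemize}
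Initially $e_z=0$. The choice of $T$ ensures that $\ell^{-5\nu T}|Z_0|\ge2$.

Let $w$ be the next query. A repeated query requires no change. Otherwise, discard the at most one candidate within distance less than $\ell/2$ of $w$. Let $\varrho$ be the minimum of $1$ and the distances from $w$ to the earlier queries. For any remaining candidates $z,z'$,
\[
\|\nabla^i(f_z-f_{z'})(w)\|\le c\ell^2\varrho^{\,p+1-i},\qquad0\le i\le p .
\]
For $\varrho=1$, this follows from \eqref{dist} and $\operatorname{diam}B=2\ell$. For $\varrho<1$, it follows by integrating the bound on $\nabla^{p+1}(f_z-f_{z'})$ from the nearest earlier query, where the $p$-jet of $f_z-f_{z'}$ vanishes.

Let $P_z$ be the Taylor polynomial of degree $p$, at $0$, of $\xi\mapsto\varrho^{-p-1}f_z(\exp_w(\varrho\xi))$. These polynomials form a set of diameter at most $c\ell^2$ in a fixed normed space of dimension $\nu$. Cover this set by $(c\ell^4)^\nu$ sets of diameter $\ell^{-2}$, and let $Z_{n+1}$ consist of the candidates in a most populated one. Then
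\[
|Z_{n+1}|\ge(|Z_n|-1)(c\ell^4)^{-\nu}\ge\ell^{-5\nu}|Z_n| .
\]
Fix $z'\in Z_{n+1}$, and let $\chi$ be a fixed radial cutoff that equals $1$ near $0$ and vanishes for $\|\xi\|\ge1/2$. For each $z\in Z_{n+1}$, add to $e_z$ the function
\[
\exp_w(\varrho\xi)\longmapsto\varrho^{\,p+1}\chi(\xi)\bigl(P_{z'}(\xi)-P_z(\xi)\bigr).
\]
This makes the $p$-jets at $w$ agree and leaves those at the earlier queries unchanged. In normal coordinates at $w$, its derivatives of order at most $p+1$ are bounded by $c\ell^{-2}$. Since all unit discs of $\Hy^2$ are isometric, its covariant derivatives of these orders are also at most $c\ell^{-2}\le1/(2\ell)$. This completes the induction.

We answer each query with the common jet of the functions $16f_z/\ell^2-1$. At the end, let $g$ be this function for some $z\in Z_T$. As $\|\nabla^2e_z\|\le1/2$ and the Hessian of $\frac12d^2(\cdot,z)$ is at least the metric, $g$ is convex. Properties (a) and (b) follow from $|e_z|\le1/2$, $d(w_n,z)\ge\ell/2$, the bounds on $\nabla^ie_z$ and \eqref{dist}.
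\end{proof}

We now force an algorithm to solve $k$ such problems one after another. This multiplies the number of calls by $k$, but the radius only by $\sqrt k$.

\begin{example}\label{curved}
Let $\M=(\Hy^2)^k$ and $C=B^k$, and let $x_0$ be the point whose components are the center of $B$. The curvature lies in $[-1,0]$, and $C\subset B(x_0,R_0)$ with $R_0=\ell\sqrt k$. Fix a smooth convex $\varphi$ with $\varphi(t)=\max\{t,0\}$ for $|t|\ge1/8$. The function $(a,b)\mapsto a+\varphi(b-a)$ is convex and nondecreasing in each variable, and it lies between $\max\{a,b\}$ and $\max\{a,b\}+1/8$.

Let $g_1,\dots,g_k$ be functions as in Lemma~\ref{plane}, with $g_i$ acting on the $i$th factor. Put $\theta=1/132$ and
\[
\Theta_k=g_k,\qquad\Theta_i=g_i+\varphi(\theta\Theta_{i+1}-g_i)\quad(i<k),\qquad F(x,y)=\Theta_1(y)-\Theta_1(x).
\]
Each $\Theta_i$ is smooth and geodesically convex. Thus (B1) and (B2) hold with $A=\grad\Theta_1$, and a minimizer of $\Theta_1$ on $C$ solves \eqref{EP}. By induction, $|\Theta_i|\le33$ on $C$, so $|\theta\Theta_{i+1}|\le1/4$. Consequently, for $x\in C$ and $i<k$,
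\begin{equation}\label{hide}
\Theta_i=g_i\ \text{near }x\ \text{ if }g_i(x)\ge\tfrac12,\qquad\Theta_i(x)=\theta\Theta_{i+1}(x)\ \text{ if }g_i(x)\le-\tfrac12 .
\end{equation}

After enlarging $\ell_0$, the derivatives of $\Theta_i$ of orders $1,\dots,p+1$ are at most $2c_1/\ell$ on $C$. Indeed, assume this for $\Theta_{i+1}$. By the chain rule, $\nabla^j\Theta_i$ is the sum of the convex combination $(1-\varphi')\nabla^jg_i+\varphi'\theta\nabla^j\Theta_{i+1}$ and of terms containing at least two derivatives of $\theta\Theta_{i+1}-g_i$ as factors. Its norm is therefore at most $c_1/\ell+c/\ell^2\le2c_1/\ell$.

Consider an algorithm that makes $kT-1$ calls, and regard its output $x$ as one more query. Divide the queries into $k$ consecutive groups of size $T$. During the $i$th group, the functions $g_1,\dots,g_{i-1}$ are already fixed, and we construct $g_i$ by applying Lemma~\ref{plane} to the $i$th components of the queries. By \eqref{hide}, the $p$-jet of $\Theta_1$ at such a query depends only on $g_1,\dots,g_{i-1}$ and on the $p$-jet of $g_i$. So all answers are consistent with the final function.

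Let $z\in C$ have as components the points given by Lemma~\ref{plane}(a). Then
\[
\Theta_1(x)\ge\theta^{k-1}g_k(x)\ge\theta^{k-1}/2,\qquad\Theta_1(z)=\theta^{k-1}g_k(z)\le-\theta^{k-1}/2 .
\]
Since $d(x,z)\le2R_0$, the output is not an $\eps_0$-solution for $\eps_0=\theta^k/R_0$. The parameter $Q$ of this problem is
\[
\frac{(2c_1/\ell)R_0^p}{\eps_0}=2c_1\sqrt k\,\theta^{-k}R_0^p\le c_2^kR_0^p
\]
for some $c_2=c_2(p)\ge2$. Both $Q$ and $K$ are invariant under rescaling the metric and the bifunction. Rescaling $R_0$ to $R$ and $\eps_0$ to $\eps$, we conclude that
\begin{equation}\label{low}
N\ge\frac{k\ell}{c_1\log\ell}\quad\text{whenever}\quad\ell\ge\ell_0,\quad\ell\sqrt k\le K,\quad c_2^k(\ell\sqrt k)^p\le Q .
\end{equation}
\end{example}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds follow from Theorem~\ref{upper}. In case (ii), we use that $X\le K^{1/(1+\gamma)}$.

For the lower bounds, note first that $N\ge1$, since the two fields $2\eps(x\pm R)/R$ on $\R$ have no common $\eps$-solution. Together with Example~\ref{flat}, this gives $N\ge X/c$.

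Put $H=\min\{K,Q^{1/p}\}$. Since $N\ge1$, we may assume in (ii) and (iii) that $H$ is large. Choose
\[
k=\max\Bigl\{1,\ \bigl\lfloor\min\{\log H,\ \log_{c_2}(Q/H^p)\}\bigr\rfloor\Bigr\},\qquad\ell=\frac H{c_2\sqrt k}.
\]
The conditions in \eqref{low} hold, and hence $N\ge\sqrt k\,H/(c\log H)$. As $k\ge1$, this proves (iii). In case (ii) we have $H=K$ and $Q/H^p\ge Q^\gamma\ge K^\gamma$. Thus $k\ge\gamma(\log K)/c$, which proves (ii).
\end{proof}

\begin{remark}
Example~\ref{curved} is a minimization problem. Parts (ii) and (iii) of Theorem~\ref{main} therefore also hold for finding $\eps$-stationary points in constrained, geodesically convex minimization.
\end{remark}

\begin{remark}
The lower bounds apply to a single regularization step of \cite{SGR}. Assume (B1)--(B4), so that $d(x_0,J_\lambda(x_0))\le R$ by Lemma~\ref{fejer}. Suppose that $w\in C$ lies within $\rho=\min\{R,(4\lambda L)^{-1/(p-1)}\}$ of $J_\lambda(x_0)$. Run Algorithm~\ref{corr} from $w$ with $E(y)=-\Log y{x_0}$, $\tau=\lambda$ and $\eta=\rho/4$. By Lemma~\ref{lemcorr}, it returns a $(2R/\lambda)$-solution in at most $8$ calls. Hence, when $Q=\lambda LR^{p-1}/2\ge1$, finding such a point $w$ takes at least $N-8$ calls in the worst case.
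\end{remark}

\section{Conclusion}

We have bounded, from above and below, the number of higher-order evaluations hidden in a large regularization step for smooth monotone equilibrium problems. For deterministic methods in unrestricted dimension, curvature does not affect the order of the complexity until $\kappa R$ reaches $Q^{2/(3p-1)}$. At intermediate powers of $Q$ the exact order is $\kappa R/\sqrt{\log(\kappa R)}$, and for larger curvature it levels off at $Q^{1/p}$, up to logarithmic factors. Logarithmic gaps remain in this last range and near the two transitions. The arithmetic cost of the model problems and the complexity of randomized methods are not addressed here.

\end{document}
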